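\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\av}{avg}

\title{A Bouncy Particle Sampler without Hidden Bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Random bounces were introduced into the bouncy particle sampler to remove refreshment and its tuning. We prove that one bounce rule, the cosine law, achieves this for every positive $C^1$ density $\pi$ with finite Fisher information: up to logarithmic factors, the conductance of the sampler in phase space is the isoperimetric constant $h$ of $\pi$. No convexity or curvature bound is needed, and the constants do not depend on the dimension. Up to logarithms, an effective sample therefore costs at most $(\E_\pi|\nabla\log\pi|/h)^2$ bounces. This is sharp for every Gaussian target, and it is at most the square of the cost of any sampler with isotropic velocities and straight flights, however that sampler is tuned. Both guarantees fail for the bouncy particle sampler with its best refreshment rate, and for the generalized sampler of Wu and Robert.
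\end{abstract}

\section{Introduction}
Piecewise deterministic Markov processes (PDMP) \cite{davis} give Monte Carlo algorithms that are irreversible, reject nothing, and remain exact under sub-sampling \cite{peters,bps,zigzag}. The bouncy particle sampler (BPS) moves in straight lines and reflects off the level sets of the target. Reflections can conserve quantities such as angular momentum, so BPS also redraws its velocity at a rate chosen by the user. Wu and Robert \cite{wr} proposed to put the randomness into the bounces, which leaves nothing to tune. Related rules appear in \cite{mds,vanetti}. The proposal raises a quantitative question: is there a single bounce rule that can be relied on for every target, in the sense that no tuned sampler does much better?

Existing rates do not answer this question. The bounds of \cite{adnr,luwang,eghlm,luluo} use refreshment as their source of coercivity, vanish with the refreshment rate, and require a bound on the Hessian of $\log\pi$. Without refreshment, ergodicity is stated in \cite{wr} under a geometric assumption, and is proved in \cite{brz} for the zig-zag process, with no explicit complexity. Shiba and Kamatani \cite{sk} show that random bounces beat optimally tuned BPS in a scaling limit for the standard Gaussian. For billiards with cosine-law reflection, Dieker and Vempala \cite{dv} prove rapid mixing in convex bodies of bounded curvature. The difficulty in general is that the velocity is not randomized where the target is flat. In kinetic theory such degeneracy is handled by a geometric control condition \cite{hkl,em}.

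In this article we answer the question positively for the cosine law. We show that every bottleneck of this sampler in position--velocity space is, up to logarithms, a bottleneck of the target itself (Theorem \ref{thm:main}). This gives a dimension-free error bound (Theorem \ref{thm:var}), a comparison with all tuned competitors (Theorem \ref{thm:all}), and the same error bound under sub-sampling (Theorem \ref{thm:sub}). The algorithm itself is not new. It is the forward event-chain sampler of \cite{mds} with direct sampling of the parallel component and full resampling of the orthogonal one. The choice of rule matters, since the rule of \cite{wr} does not satisfy these theorems.

Section 2 recalls the samplers and fixes notation. Section 3 contains the main results. Section 4 gives three examples, which prove sharpness and the two negative results. Section 5 concludes, and the Appendix proves Theorem \ref{thm:main}.

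\section{Piecewise Deterministic Markov Process}
Let $d\ge2$ and let $\pi=e^{-U}$ be a probability density on $\R^d$. We consider processes $(X_t,V_t)$ with $\dot X_t=V_t$, whose velocity is constant between random events. The letters $c,C$ denote positive universal constants. We write $a\lesssim b$ for $a\le Cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$. None of these constants depends on $d$ or $\pi$.

Let $\psi$ be the uniform law on the sphere $\Sp$ of radius $\sqrt d$, and put $\mu=\pi\otimes\psi$. The radius only fixes the unit of time. For $v\sim\psi$ and a unit vector $\omega$,
\begin{equation}\label{sphere}
\E(\omega\cdot v)^2=1,\quad \E(\omega\cdot v)^6\le15,\quad \E|\omega\cdot v|\ge\tfrac12,\quad \Pb(|\omega\cdot v|\le r)\lesssim r .
\end{equation}

\subsection{Bouncy Particle Samplers}
All the samplers considered here bounce at rate $\lambda(x,v)=(v\cdot\nabla U(x))_+$. At a bounce, write $v=v_\parallel+v_\perp$ relative to $\nabla U(x)$.

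BPS replaces $v$ by $-v_\parallel+v_\perp$. It also redraws $v$ from $\psi$ at a constant rate $\lambda^{\rm ref}\ge0$, and it preserves $\mu$ \cite{bps}. The generalized sampler (GBPS) of \cite{wr} flips $v_\parallel$, redraws $v_\perp$ from a standard normal law, and never refreshes. It preserves $\pi\otimes\mathcal N(0,I_d)$ \cite[Theorem 1]{wr}.

\section{The Cosine-Law Bouncy Particle Sampler}
The sampler we analyse, abbreviated CBPS, lives on $\R^d\times\Sp$.
\begin{enumerate}
\item \textbf{Flight}: $\dot x=v$ and $\dot v=0$.
\item \textbf{Events}: they occur at rate $\lambda(x,v)$.
\item \textbf{Transition}: the new velocity is drawn, independently of the old one, from
\[
Q_x(dv')=\frac{\lambda(x,-v')\,\psi(dv')}{\int\lambda(x,\cdot)\,d\psi},
\]
with $Q_x=\psi$ if $\nabla U(x)=0$.
\end{enumerate}
The following is our only assumption, and it is in force throughout.

\medskip
\noindent\textbf{Assumption 1}: $U\in C^1(\R^d)$ and $\I:=\int|\nabla U|^2d\pi<\infty$.
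\medskip

The speed is constant and $\lambda$ is locally bounded, so the process does not explode. Put
\[
\Gamma=\int|\nabla U|\,d\pi\le\sqrt\I,\qquad \bar\lambda=\int\lambda\,d\mu\in[\Gamma/4,\Gamma/2],\qquad \bar f_T=\frac1T\int_0^Tf(X_t,V_t)\,dt .
\]
Variances of $\bar f_T$ always refer to the stationary process. Invariance of $\mu$ is known \cite{mds}. We include a proof because it yields the identities that we need.

\begin{proposition}\label{prop}
CBPS preserves $\mu$. For bounded measurable $f$ and $T>0$, let
\[
g(x,v)=\E_{x,v}\int_0^\infty \frac{e^{-t/T}}{T}f(X_t,V_t)\,dt,\qquad \varphi(x)=\int g(x,\cdot)\,dQ_x ,
\]
and let $R=\Cov_\mu(f,g)$. Then
\begin{gather}
v\cdot\nabla g=(g-f)/T+\lambda(g-\varphi),\label{res}\\
R=\Var_\mu(g)+\tfrac T2D,\qquad \Var(\bar f_T)\le5R,\label{energy}
\end{gather}
where $\nabla$ acts on $x$ and
\[
D=\int\lambda\int\big(g(x,v')-g(x,v)\big)^2Q_x(dv')\,d\mu=\int|v\cdot\nabla U|\,(g-\varphi)^2d\mu .
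\]
\end{proposition}

\begin{proof}
Conditioning on the first event shows that $g$ is locally absolutely continuous along each line and satisfies \eqref{res}. For $k=1,2$, the function $g^k\pi$ and its derivative are integrable on almost every line. Hence
\[
\int v\cdot\nabla(g^k)\,d\mu=\int g^k\,(v\cdot\nabla U)\,d\mu=\int\lambda\,\Big(g^k-\int g^k\,dQ_x\Big)d\mu ,
\]
where we used $v\cdot\nabla U=\lambda(x,v)-\lambda(x,-v)$. Insert \eqref{res}. For $k=1$ we get $\mu(g)=\mu(f)$ for all $T$, and invariance follows from uniqueness of Laplace transforms. For $k=2$ we get $\int g(f-g)\,d\mu=TD/2$, which is the first part of \eqref{energy}. The second form of $D$ follows by expanding the square around $\varphi$.

Finally, let $\varrho$ be the spectral measure of the centred stationary process $f(X_t,V_t)-\mu(f)$. Then
\[
\Var(\bar f_T)=\int\frac{\sin^2(\sigma T/2)}{(\sigma T/2)^2}\varrho(d\sigma)\le\int\frac{5}{1+\sigma^2T^2}\varrho(d\sigma)=5R.\qedhere
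\]
\end{proof}

We now describe the bottlenecks of the target. For $S\subset\R^d$, let $\Per(S)=\int\pi\,d|\nabla\one_S|$ be its weighted perimeter. For $0<s\le1/2$, let
\[
h(s)=\inf\left\{\frac{\Per(S)}{\min(\pi(S),\pi(S^c))}:\ \min(\pi(S),\pi(S^c))\ge s\right\}.
\]
This function is nondecreasing, and $h_0=\inf_sh(s)$ is the Cheeger constant of $\pi$. The relative isoperimetric inequality in a large ball gives $h(s)>0$ for every $s$, even when $h_0=0$. Integrating $\nabla\pi$ along lines shows that a half-space has perimeter at most $\Gamma/2$, so $h(s)\le\Gamma$.

The bottlenecks of the sampler are described by the \emph{flux} of a function $g:\R^d\times\Sp\to[0,1]$,
\[
\F(g)=\int\psi(dv)\int\pi\,d|v\cdot\nabla g(\cdot,v)|+\int\lambda\int|g(x,v')-g(x,v)|\,Q_x(dv')\,d\mu .
\]
Here $v\cdot\nabla g$ is a distributional derivative, and the first term is infinite unless it is a locally finite measure for almost every $v$. Write $\F(\A)=\F(\one_\A)$. For a regular set $\A$, this is the mean number of entries and exits per unit time. The coarea formula on lines gives
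\begin{equation}\label{coarea}
\F(g)=\int_0^1\F(\{g>r\})\,dr .
\end{equation}
Since $\F(S\times\Sp)\le\Per(S)$, a bottleneck of the target is a bottleneck of the sampler. Our main theorem is the converse.

\begin{theorem}\label{thm:main}
There is a universal $c\in(0,1)$ with the following property. Let $\A\subset\R^d\times\Sp$ be measurable, let $a=\min(\mu(\A),\mu(\A^c))>0$, and let $0<h\le h(ca)$. Then
\[
\F(\A)\ \ge\ \frac{c\,a\,h}{\log^5\big(\sqrt\I/(ah)\big)} .
\]
\end{theorem}

\noindent The proof is in the Appendix. The roughness of the target enters only through the logarithm.

\subsection{Error of the Estimator}
We measure cost by $n=\bar\lambda T$, the expected number of bounces up to time $T$.

\begin{theorem}\label{thm:var}
Let $f$ be measurable with values in $[0,1]$. For all $0<s\le1/2$ and $0<h\le h(s)$,
\[
\Var(\bar f_T)\lesssim s+\frac1n\Big(\frac\Gamma h\Big)^2\log^{10}\frac{\sqrt\I}{sh}.
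\]
In particular, if $h_0>0$, then
\[
\Var(\bar f_T)\lesssim\frac1n\Big(\frac\Gamma{h_0}\Big)^2\log^{10}\Big(2+\frac{n\sqrt\I}{\Gamma}\Big).
\]
\end{theorem}

\begin{proof}
Use the notation of Proposition \ref{prop}. By Cauchy--Schwarz, the second term of $\F(g)$ is at most $(\bar\lambda D)^{1/2}$. By \eqref{res}, the first term is at most $1/T$ plus the second. With \eqref{energy} this gives
\[
\F(g)\le1/T+2\sqrt{2\bar\lambda R/T}.
\]
Let $\ell=\log(\sqrt\I/(sh))\ge\log2$. By Theorem \ref{thm:main}, every set $\A$ satisfies
\[
|\Cov_\mu(f,\one_\A)|\le\min(\mu(\A),\mu(\A^c))\lesssim s+\ell^5\F(\A)/h .
\]
Integrate over the level sets of $g$ and use \eqref{coarea}:
\[
R\lesssim s+\frac{\ell^5}{hT}+\frac{\ell^5}{h}\sqrt{\frac{\bar\lambda R}T},
\qquad\text{so}\qquad
R\lesssim s+\frac{\ell^5}{hT}+\frac{\ell^{10}\bar\lambda}{h^2T}.
\]
The first claim follows from $1/T=\bar\lambda/n$ and $h,\bar\lambda\le\Gamma$.

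The second claim is trivial if $n\le2(\Gamma/h_0)^2$. Otherwise take $s=1/n$ and $h=h_0$. Then $y=n\sqrt\I/\Gamma\ge nh_0/\Gamma\ge\sqrt n$, and $\sqrt\I/(sh)=y\Gamma/h_0\le y^2$.
\end{proof}

If the initial law is at most $w\mu$, the mean squared error is at most $w$ times these bounds. If $U\in C^2$ and $\nabla^2U\preceq bI_d$, integration by parts gives $\Gamma^2\le\I\le bd$. An effective sample then costs at most $bd/h_0^2$ bounces up to logarithms, with no convexity.

We next compare CBPS with tuned samplers. Call \emph{competitor} any stationary process with $\dot X_t=V_t$, piecewise constant velocity, and one-time law $\pi\otimes\nu$, where
\[
\int(\omega\cdot v)^2d\nu\le1\quad\text{and}\quad\int|\omega\cdot v|\,d\nu\ge\tfrac12\qquad\text{for all unit vectors }\omega .
\]
This class contains BPS, GBPS, the forward event-chain samplers and the zig-zag process, with any refreshment. A competitor need not be Markov, and may be designed with full knowledge of $\pi$. A linear preconditioner can be given to both samplers by a change of variables.

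\begin{theorem}\label{thm:all}
Let $0<\varepsilon\le1/8$. Suppose that a competitor, run for a time $T_*$ with $n_*$ expected velocity changes, satisfies $\Var(\bar f_{T_*})\le\varepsilon$ for all measurable $f:\R^d\to[0,1]$. Then CBPS satisfies $\Var(\bar f_T)\le C\varepsilon$ for all such $f$ as soon as
\[
n\ \ge\ \frac{n_*^2}{\varepsilon}\,\log^{10}\frac{2n_*\sqrt\I}{\varepsilon\,\Gamma}.
\]
\end{theorem}

\begin{proof}
Let $k(x,v)$ be smooth and compactly supported, with $|k|\le1$. By stationarity, the expected change of $k$ along flights cancels its expected change at events. Thus $T_*|\int k\,(v\cdot\nabla U)\,d\pi\,d\nu|\le2n_*$. Taking the supremum over $k$ gives $T_*\le4n_*/\Gamma$.

The second step is the conductance argument for lifted chains \cite{clp}. Smooth functions satisfy $\E|f(X_t)-f(X_0)|\le t\int|\nabla f|\,d\pi$. By approximation, $\Pb(\one_S(X_t)\ne\one_S(X_0))\le t\Per(S)$. For $f=\one_S$ with $a=\pi(S)\le1/2$, it follows that
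\[
\varepsilon\ge\Var(\bar f_{T_*})\ge a/2-T_*\Per(S)/2 .
\]
Hence $h(4\varepsilon)\ge1/(2T_*)\ge\Gamma/(8n_*)$. Apply Theorem \ref{thm:var} with $s=4\varepsilon$ and $h=\Gamma/(8n_*)$.
\end{proof}

\subsection{Implementation}
To draw from $Q_x$, let $b=u^{2/(d-1)}$ with $u$ uniform on $[0,1]$, and let $\omega$ be a uniform unit vector orthogonal to $\nabla U(x)$. Then
\[
v'=\sqrt{d}\,\Big(\sqrt b\,\omega-\sqrt{1-b}\,\frac{\nabla U(x)}{|\nabla U(x)|}\Big)
\]
has law $Q_x$ \cite{mds}. Event times are simulated as for BPS, by inversion or thinning. Our bounds count bounces. They do not count rejected thinning proposals, whose number depends on the available upper bound for the rate.

\subsection{Sub-sampling}
Suppose that $U=\sum_{i=1}^NU_i$ with $U_i\in C^1$, and that $\Gamma'=\sum_i\int|\nabla U_i|\,d\pi<\infty$. Sub-sampling as in \cite[Algorithm 3]{wr} produces bounces of type $i$ at rate $\lambda_i=(v\cdot\nabla U_i)_+$. At such a bounce we use the cosine law $Q_x^i$ of $\nabla U_i$. In the definitions of $\F$ and $\bar\lambda$, replace $\lambda Q_x$ by $\sum_i\lambda_iQ^i_x$ and $\lambda$ by $\sum_i\lambda_i$.

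\begin{theorem}\label{thm:sub}
The sub-sampled CBPS preserves $\mu$. It satisfies Theorem \ref{thm:main}, and Theorem \ref{thm:var} with $\Gamma'$ in place of $\Gamma$.
\end{theorem}

\noindent Only the first moment of the stochastic gradient enters. The proof is at the end of the Appendix.

\section{Examples}
Example 1 shows that Theorem \ref{thm:var} is sharp. Examples 2 and 3 show that Theorems \ref{thm:var} and \ref{thm:all} fail for GBPS and for optimally tuned BPS. Throughout, $\Theta(r)=\min(1,\max(0,r))$.

\medskip
\noindent\textbf{Example 1}: (Gaussian targets) Let $U=\frac12\sum_iq_ix_i^2+\text{const}$, where $0<q_1\le\dots\le q_d$. Put $q=\sum_iq_i$ and $K=q/q_1$. Then $\Gamma\asymp\sqrt\I=\sqrt q$ and $h_0\asymp\sqrt{q_1}$, so $(\Gamma/h_0)^2\asymp K$. We claim that CBPS satisfies
\[
\Var(\bar f_T)\ge c\quad\text{for }f=\Theta(\sqrt{q_1}\,x_1),\qquad\text{whenever } n\log^2(2+n)\le cK .
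\]
Apply Proposition \ref{prop} to the function $v_1$, and let $g_o$ be the part of $g$ that is odd in $v$. Then $R=\int v_1g_o\,d\mu$, and \eqref{energy} gives $R\ge\int(1+\frac T2|v\cdot\nabla U|)g_o^2\,d\mu$. By Cauchy--Schwarz,
\[
R\le\int\frac{v_1^2\,d\mu}{1+\frac T2|v\cdot\nabla U|}
\le\sum_i\frac{q_i}q\,\E\frac{v_1^2}{1+\frac T2\sqrt q\,|v_iZ|}\lesssim\frac{\log^2(2+n)}n ,
\]
where $Z$ is an independent standard normal variable. The second step uses that $v\cdot\nabla U\sim\mathcal N(0,\sum q_iv_i^2)$ given $v$, and that $y\mapsto(1+b\sqrt y)^{-1}$ is convex. The third uses \eqref{sphere}, $T\sqrt q\asymp n$, and $\E[v_1^2\mid v_i]\le2$ for $i\ne1$.

The time integral of $v_1$ is the displacement of $x_1$. Hence $q_1\E(X_{t,1}-X_{0,1})^2\lesssim n\log^2(2+n)/K$ for all $t\le T$. So $\bar f_T$ is close to $f(X_0)$ in $L^2$, which proves the claim.

In fixed dimension, tuned BPS needs only $O(\sqrt K)$ events on these targets \cite{luwang}. The square in Theorem \ref{thm:all} therefore cannot be removed.

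\medskip
\noindent\textbf{Example 2}: (a soft disc) Let $d=2$ and $U=|x|^p+\text{const}$, with $p$ large. For $k\ge0$, the substitution $u=|x|^p$ gives
\[
\int k(|x|)\,|\nabla U|\,d\pi\asymp\int_0^\infty k(u^{1/p})\,u^{1/p}e^{-u}du .
\]
Hence $\Gamma\asymp1$, $\I\asymp p$ and $\int\big|1-|x|^2\big|\,|\nabla U|\,d\pi\lesssim1/p$. Every log-concave law satisfies $h_0\gtrsim(\E|X|^2)^{-1/2}$ \cite{bobkov}, so $h_0\asymp1$. Thus CBPS has variance $\lesssim\log^{10}(2+np)/n$. We claim that GBPS needs $cp$ bounces.

Consider
\[
J=|v|^2-(x_1v_2-x_2v_1)^2=|v_\parallel|^2+(1-|x|^2)|v_\perp|^2 .
\]
It is constant along flights, and a GBPS bounce preserves $|v_\parallel|$. In stationarity, therefore,
\[
\E|J_t-J_0|\le t\,\E\Big[\lambda\,\big|1-|x|^2\big|\,(|v_\perp|^2+1)\Big]\lesssim t/p .
\]
Let $f=\min(1,|x|^2)$ and $k=\exp(-\max(J,0))$. As $p\to\infty$, $\pi$ tends in total variation to the uniform law on the unit disc. On the disc, $\E[k\mid x]=(9-6|x|^2)^{-1/2}$ is strictly increasing in $|x|$. So $\Cov(f,k)$ tends to some $c_1>0$. For large $p$ and $T\le cp$, we get $\Cov(\bar f_T,k(X_0,V_0))\ge c_1/2$. Hence $\Var(\bar f_T)\ge c$, while the expected number of bounces is $\asymp T$.

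\medskip
\noindent\textbf{Example 3}: (an hourglass) This is a two-sided version of Neal's funnel \cite{neal}. Let $d=k+1$ and $\epsilon=e^{-k}$. Let $\pi$ be the law of $x=(r,y)$, where
\[
y=\sigma(r)Z,\qquad (r,Z)\sim\mathcal N(0,I_{1+k}),\qquad \sigma(r)^2=\frac{\epsilon^2+r^2}{1+r^2}.
\]
We have $\epsilon\le\sigma\le1$, $|\sigma'|\le1$, $\E[1/\sigma]\lesssim k$, and
\[
\nabla U=\big(r+(k-|Z|^2)\sigma'/\sigma,\ Z/\sigma\big).
\]
So $1\lesssim\Gamma\lesssim k^{3/2}$ and $\I\lesssim ke^{2k}$.

The convex set $\{|Z|^2\le2k/s\}$ has Gaussian mass at least $1-s/2$, and the map $(r,Z)\mapsto x$ is $C\sqrt{k/s}$-Lipschitz on it. A standard Gaussian conditioned on a convex set has Cheeger constant $\gtrsim1$ \cite{bl}. Hence $h(s)\gtrsim\sqrt{s/k}$. By Theorem \ref{thm:var}, CBPS reaches any fixed accuracy in $O(d^{14})$ bounces.

In contrast, for \emph{every} $\lambda^{\rm ref}\ge0$, BPS with $n=(\bar\lambda+\lambda^{\rm ref})T$ expected events satisfies
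\begin{equation}\label{hour}
\Var(\bar f_T)\ge\tfrac14-C(1+n)e^{-cd}\qquad\text{for } f=\one_{\{r>0\}} .
\end{equation}
To see this, let $v_y$ be the $y$-part of $v$, and let $w$ be the length of its component orthogonal to $y$. Flights and reflections conserve
\[
\Lambda=|y|^2|v_y|^2-(y\cdot v_y)^2=\sigma^2|Z|^2w^2 .
\]
Put $\A=\{r>0,\ \Lambda>2kd\epsilon^2\}$. Each of the events $\{\sigma^2\le8\epsilon^2\}$, $\{|Z|^2\notin[k/2,2k]\}$ and $\{w^2<d/2\}$ has $\mu$-probability $\lesssim e^{-cd}$. Therefore $\mu(\{r>0\}\setminus\A)\lesssim e^{-cd}$.

Membership of $\A$ can change in two ways. The first is a refreshment from or into $\{r>0\}\setminus\A$, which occurs at mean rate $\lesssim\lambda^{\rm ref}e^{-cd}$. The second is a crossing of $\{r=0\}$ with $\Lambda>2kd\epsilon^2$. This forces $|Z|^2>2k$, so it occurs at mean rate at most $\Pb(|Z|^2>2k)\lesssim e^{-cd}$. Thus $\Pb(f(X_t)\ne f(X_0))\lesssim(1+n)e^{-cd}$ for $t\le T$, and \eqref{hour} follows.

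\section{Conclusion}
Randomizing the bounce can replace refreshment on every target satisfying Assumption 1, if the cosine law is used. The cost is then controlled, up to logarithms, by the ratio of the mean gradient to the isoperimetric constant. Tuning can improve this cost by at most a square root. A constant refreshment rate gives no such guarantee, and neither does the rule of \cite{wr}, which retains the normal speed.

We have not optimized the powers of the logarithms, and we do not know whether the logarithm in Theorem \ref{thm:main} is necessary. Targets with hard walls have infinite Fisher information and are not covered. Our bounds concern stationary or warm starts, and the passage from an arbitrary initial point is a separate question.

\section{Appendix}
Let $g$ be the indicator of a set of small flux. At a bounce, $g$ is close to a function $\varphi$ of position alone. So for a cutoff $\chi$ that depends on $U$, the derivative $v\cdot\nabla(\chi g)$ is close to $v\cdot(\varphi\nabla\chi)$, which is \emph{linear} in $v$. Lemma \ref{l1} uses this linearity to show that the velocity-dependent part of $\chi g$ is regular along lines. Lemma \ref{l2} turns this into regularity in space. Lemma \ref{l3} then encloses the positions where $g$ depends on $v$ in a set of small perimeter, which produces a bottleneck of $\pi$.

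The telescoping of angular Fourier modes in Lemma \ref{l1} comes from integral geometry \cite{gk}, and its pairing of an $L^1$ term with a bounded one is in the spirit of \cite{jlt}. Lemma \ref{l2} is a variant of velocity averaging \cite{glps}. Lemma \ref{l3} is modelled on the $\varepsilon$-approximation of harmonic functions \cite[Chapter VIII]{garnett}.

\medskip
\noindent\textbf{Notation.} Fix $0<\delta\le1/4$, and put $L=\log(1/\delta)$ and $\eta=1/100$. The norms $\|\cdot\|_p$ refer to Lebesgue measure in $x$. For a measure, $\|\cdot\|_1$ is the total variation. A hat denotes the unitary Fourier transform in $x$, with variable $\xi$.

Let $(v,v')$ be a uniformly distributed pair of orthogonal vectors of $\Sp$, and put
\[
v_\theta=v\cos\theta+v'\sin\theta,\qquad v'_\theta=\partial_\theta v_\theta,\qquad \zeta=v+iv',\qquad z=\zeta\cdot\xi .
\]
The rotated pair $(v_\theta,v'_\theta)$ has the same law as $(v,v')$. We write $\av_\theta$ for the mean over the circle. For $d\ge3$ the ratio $|z|^2/(d|\xi|^2)$ has law $\mathrm{Beta}(1,\frac{d-2}2)$, and for $d=2$ it equals $1$. In both cases,
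\begin{equation}\label{beta}
\Pb(|z|\le r|\xi|)\le r^2 .
\end{equation}

Let $Z\in\R^d$ and $Z_1,Z_2\in\R$ be independent standard normal variables. Averaging over these variables only, define
\[
P_\tau f(x)=\E_Zf(x+\tau Z),\qquad P^\parallel_\tau f(x)=\E_{Z_1,Z_2}f\big(x+\tau(Z_1v+Z_2v')\big),\qquad M=P_\delta P^\parallel_\delta .
\]
The Fourier multipliers of $P_\tau$ and $P_\tau^\parallel$ are $e^{-\tau^2|\xi|^2/2}$ and $e^{-\tau^2|z|^2/2}$. They do not change when the pair is rotated. Finally, put
\[
\Delta_tf(x)=f(x+tv)-f(x),\qquad [m]^2=\int\min(|\xi|,1/\delta)\,|\hat m(\xi)|^2d\xi .
\]

\begin{lemma}\label{l1}
Let $G:\R^d\times\Sp\to[0,1]$ satisfy $\E\|G(\cdot,v)\|_2^2<\infty$. Suppose that for almost every $v$,
\[
v\cdot\nabla G(\cdot,v)=v\cdot A+e(\cdot,v),
\]
where $A\in L^2(\R^d;\R^d)$ does not depend on $v$, and $e(\cdot,v)$ is a finite measure. Let $H(x,v,v')=G(x,v)-\av_\theta MG(x,v_\theta)$. Then for all $t>0$,
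\[
\E\|\Delta_tH\|_2^2\lesssim t\,\big(L^2\,\E\|e\|_1+\delta\,\E\|G\|_2^2+\delta\|A\|_2^2\big).
\]
\end{lemma}

\begin{proof}
Fix $(v,v')$ and let $u(x,\theta)=MG(x,v_\theta)$. Denote by $u_k(x)$ and $e_k(x)$ the Fourier coefficients in $\theta$ of $u$ and of $Me(x,v_\theta)$. The function $u$ and its $x$-derivatives are square integrable, and hence so is $Me$. Since $v_\theta=\frac12(\bar\zeta e^{i\theta}+\zeta e^{-i\theta})$, the equation gives
\begin{align}
\bar\zeta\cdot\nabla u_0+\zeta\cdot\nabla u_2&=\bar\zeta\cdot MA+2e_1,\label{mode1}\\
\bar\zeta\cdot\nabla u_{k-1}+\zeta\cdot\nabla u_{k+1}&=2e_k\qquad(k\ge2).\label{modek}
\end{align}
The field $A$ does not appear in \eqref{modek}.

\smallskip
\emph{Step 1: a bound on $u_2$.} Define
\[
w(x,\theta)=\int_0^{1/\delta}v'_\theta\cdot\nabla P^\parallel_\tau u(x,\theta)\,d\tau,\qquad \kappa=\int_0^{1/\delta}e^{-\tau^2|z|^2/2}d\tau .
\]
If $|f|\le1$, Gaussian integration by parts gives $|v'_\theta\cdot\nabla P^\parallel_rf|\le1/r$. Since $P^\parallel_\tau P^\parallel_\delta=P^\parallel_r$ with $r^2=\tau^2+\delta^2$, we get
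\[
|w|\le\int_0^{1/\delta}(\tau^2+\delta^2)^{-1/2}d\tau\lesssim L .
\]
For $k\ge2$, equation \eqref{modek} and the identity $v'_\theta=\frac i2(\bar\zeta e^{i\theta}-\zeta e^{-i\theta})$ give
\[
\hat e_k=\tfrac i2(\bar z\hat u_{k-1}+z\hat u_{k+1}),\qquad \hat w_k=-\tfrac\kappa2(\bar z\hat u_{k-1}-z\hat u_{k+1}).
\]
Put $b_k=\int\kappa|z|^2|\hat u_k|^2d\xi\ge0$. By Plancherel's theorem,
\[
b_{k-1}-b_{k+1}=-4\,\mathrm{Im}\int e_k\overline{w_k}\,dx .
\]
Sum this over $2\le k\le l$. The Dirichlet kernel bound gives $|\sum_{k=2}^lw_ke^{ik\theta}|\lesssim L\log l$. As $M$ does not increase total variation,
\[
b_2\le b_l+b_{l+1}+CL\log l\ \av_\theta\|e(\cdot,v_\theta)\|_1 .
\]
Since $\kappa|z|^2\lesssim|z|$ and $|z|e^{-\delta^2|z|^2}\le1/\delta$, we have $\sum_kb_k\lesssim\delta^{-1}\av_\theta\|G(\cdot,v_\theta)\|_2^2$. Averaging over the integers $2\le l\le\delta^{-2}$ therefore gives
\[
b_2\lesssim L^2\av_\theta\|e(\cdot,v_\theta)\|_1+\delta\av_\theta\|G(\cdot,v_\theta)\|_2^2 .
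\]
For $|z|\ge\delta$ we have $\kappa\gtrsim1/|z|$. Thus $|z|\lesssim\kappa|z|^2+\delta$ for all $z$, and
\begin{equation}\label{u2}
\E\int|z|\,|\hat u_2|^2d\xi\lesssim L^2\,\E\|e\|_1+\delta\,\E\|G\|_2^2 .
\end{equation}

\smallskip
\emph{Step 2: integration along lines.} We have $H=G(\cdot,v)-u_0$. The real part of \eqref{mode1} gives
\[
v\cdot\nabla H=\big\{v\cdot(A-MA)+\mathrm{Re}(\zeta\cdot\nabla u_2)\big\}+\big\{e(\cdot,v)-2\,\mathrm{Re}\,e_1\big\}.
\]
Apply the operator $S_tf=\int_0^tf(\cdot+rv)\,dr$. This gives $\Delta_tH=E_1+E_2$, with one term for each brace. Clearly $\E\|E_2\|_1\le3t\,\E\|e\|_1$.

The multiplier of $S_t$ has modulus at most $\min(t,2/|v\cdot\xi|)$. Since $v_\theta\cdot\xi=|z|\cos(\theta-\arg z)$,
\[
\av_\theta\min\big(t^2,4/(v_\theta\cdot\xi)^2\big)\lesssim t/|z| .
\]
Suppose that $|\hat f|^2\le y$, where $y(\xi,v,v')$ is unchanged by rotations of the pair. Averaging over these rotations shows that $\E\|S_tf\|_2^2\lesssim t\,\E\int y\,|z|^{-1}d\xi$.

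For $f=\zeta\cdot\nabla u_2$, take $y=|z|^2|\hat u_2|^2$ and use \eqref{u2}. For $f=v\cdot(A-MA)$, the inequality $(1-e^{-r^2/2})^2\le r$ allows us to take
\[
y=\delta(|\xi|+|z|)\big(|v\cdot\hat A|^2+|v'\cdot\hat A|^2\big).
\]
H\"older's inequality with exponents $3/2$ and $3$, together with \eqref{beta} and \eqref{sphere}, gives $\E[y/|z|]\lesssim\delta|\hat A|^2$. So $\E\|E_1\|_2^2$ obeys the bound claimed in the lemma.

Finally, $E_2=\Delta_tH-E_1$ is a function and $|\Delta_tH|\le2$. Hence $\|\Delta_tH\|_2^2\le\|\Delta_tH\|_2\|E_1\|_2+2\|E_2\|_1$, which gives $\|\Delta_tH\|_2^2\le\|E_1\|_2^2+4\|E_2\|_1$.
\end{proof}

\begin{lemma}\label{l2}
Suppose that $\E\|H\|_2^2<\infty$ and $\E\|\Delta_tH\|_2^2\le tB$ for all $t>0$. Then $m(x)=\E|H(x,v,v')|$ satisfies $[m]^2\lesssim L^2B+L\delta\,\E\|H\|_2^2$.
\end{lemma}

\begin{proof}
Replacing $H$ by $|H|$ preserves the hypotheses, so assume $H\ge0$. Let $k(\sigma)=\delta+\min(|\sigma|,1/\delta)$. Then
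\[
k(\sigma)\lesssim\delta+\int_0^{1/\delta}\frac{|e^{it\sigma}-1|^2}{(t+\delta)^2}\,dt .
\]
To see this, restrict the integral to $t\le1/|\sigma|$ if $\delta\le|\sigma|\le1/\delta$, and to $t\le\delta$ if $|\sigma|>1/\delta$. By Plancherel's theorem,
\[
\E\int k(v\cdot\xi)|\hat H|^2d\xi\lesssim\delta\,\E\|H\|_2^2+LB .
\]
The last bound in \eqref{sphere}, summed over dyadic ranges of $|v\cdot\xi|$, gives $\E[1/k(v\cdot\xi)]\lesssim\delta+L/|\xi|$. By Cauchy--Schwarz,
\[
\min(|\xi|,1/\delta)\,|\hat m(\xi)|^2\lesssim L\,\E\big[k(v\cdot\xi)|\hat H|^2\big].
\]
Integrating in $\xi$ completes the proof.
\end{proof}

\begin{lemma}\label{l3}
Let $m:\R^d\to[0,1]$ be in $L^2$. There is a $\delta^{-1}$-Lipschitz function $m^\sharp$ such that $|m^\sharp-P_\delta m|\le\eta$ everywhere and $\|\nabla m^\sharp\|_1\lesssim L\,([m]^2+\delta\|m\|_2^2)$.
\end{lemma}

\begin{proof}
Let $\tau_k=2^k\delta$, and let $K$ be the first index with $\tau_K\ge1/\delta$, so that $K+1\lesssim L$. Put $p_k=P_{\tau_k}m$ for $0\le k\le K$, and $p_{K+1}=0$. Let $\eta_k=\eta\,(K+1-k)/(K+1)$.

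Starting from $q_{K+1}=0$, let $q_k(x)$ be the point of $[p_k(x)-\eta_k,\,p_k(x)+\eta_k]$ nearest to $q_{k+1}(x)$. Set $m^\sharp=q_0$. It is within $\eta$ of $p_0$. It is $\delta^{-1}$-Lipschitz because every $p_k$ is.

If $|p_k(x)-p_{k+1}(x)|\le\eta/(K+1)$, then $q_k(x)=q_{k+1}(x)$. So at each point, $m^\sharp$ equals either $0$, or $p_k\pm\eta_k$ for some $k$ with $|p_k-p_{k+1}|>\eta/(K+1)$. Two Lipschitz functions have the same gradient almost everywhere on the set where they agree. Therefore
\[
\|\nabla m^\sharp\|_1\le\frac{K+1}\eta\sum_{k=0}^K\|\nabla p_k\|_2\,\|p_k-p_{k+1}\|_2 .
\]
The last summand is at most $\|m\|_2^2/\tau_K\le\delta\|m\|_2^2$. The others add up to at most
\[
\sum_{k<K}\big(\tau_k\|\nabla p_k\|_2^2+\tau_k^{-1}\|p_k-p_{k+1}\|_2^2\big)
\lesssim\int\sum_{k\ge0}\frac{\min(1,\tau_k|\xi|)^2}{\tau_k}\,|\hat m|^2d\xi\lesssim[m]^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
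A dilation of $\R^d$ multiplies $\F$, $h(\cdot)$ and $\sqrt\I$ by the same factor. We may therefore assume $\I=1$, and then $h\le1$. Since $\F(\A)=\F(\A^c)$, we may also assume $a=\mu(\A)\le1/2$.

Let $c_0\le1/2$ be a small constant, to be fixed at the end. No implicit constant below depends on it. Put $s=c_0a$ and $\delta=(sh)^2$, and suppose that
\begin{equation}\label{hyp}
h\le h(s)\qquad\text{and}\qquad\F(\A)\le sh/L^5 .
\end{equation}
We derive a contradiction. This proves the theorem for a sufficiently small $c\le c_0$, because $L=2\log(1/(c_0ah))$ and $ah\le1/2$. Set $B=L^2\F(\A)+\delta$. Since $L^3\delta\lesssim\sqrt\delta$, assumption \eqref{hyp} gives
\[
L^3B\lesssim sh .
\]

\smallskip
\emph{Step 1: layers.} Let $g=\one_\A$ and $\varphi(x)=\int g(x,\cdot)\,dQ_x$. Then
\begin{equation}\label{iso}
\int|v\cdot\nabla U|\,|g-\varphi|\,d\mu\lesssim\F(\A).
\end{equation}
Indeed, the part where $v\cdot\nabla U>0$ is at most $\F(\A)$ by Jensen's inequality. The other part equals $\int\lambda\int|g(x,v')-\varphi|\,Q_x(dv')\,d\mu$, which is at most $2\F(\A)$ by the triangle inequality. This is the only place where the bounce rule is used.

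Choose $\chi\in C^1(\R;[0,1])$ with $|\chi'|\le1$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-3,3)$. For $j\in\mathbb Z$, let $\chi_j=\chi(U-j)$ and $O_j=\{|U-j|<3\}$. On $O_j$ we have $\pi\asymp e^{-j}$. Each point lies in at most six of the sets $O_j$, and satisfies $\chi_j=1$ for some $j$.

Apply Lemma \ref{l1} to
\[
G_j=\chi_jg,\qquad A_j=\varphi\nabla\chi_j,\qquad e^{(j)}=\chi_j\,v\cdot\nabla g+(g-\varphi)\,v\cdot\nabla\chi_j ,
\]
and call the resulting function $H_j$. By \eqref{iso} and $\I=1$,
\[
\sum_je^{-j}\,\E\|e^{(j)}\|_1\lesssim\F(\A),\qquad
\sum_je^{-j}\big(\|\chi_j\|_2^2+\|\nabla\chi_j\|_2^2\big)\lesssim1 .
\]
Let $m_j=\E|H_j|$, which takes values in $[0,1]$. Since $\E\|H_j\|_2^2\le4\|\chi_j\|_2^2$, Lemmas \ref{l1}, \ref{l2} and \ref{l3} give in turn
\begin{equation}\label{sums}
\sum_je^{-j}\E\|\Delta_tH_j\|_2^2\lesssim tB,\qquad
\sum_je^{-j}[m_j]^2\lesssim L^2B,\qquad
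\sum_je^{-j}\|\nabla m_j^\sharp\|_1\lesssim L^3B .
\end{equation}

\smallskip
\emph{Step 2: the functions $H_j$ are small.} Let $\mathcal H=(\sum_je^{-j}H_j^2)^{1/2}$. We claim that
\begin{equation}\label{small}
\E\|\mathcal H\|_2^2\lesssim s .
\end{equation}
The operator $M$ averages translates by $\delta Y$, where $Y=Z+Z_1v+Z_2v'$ has covariance $3I_d$. So $\E\|M\chi_j-\chi_j\|_2^2\le3\delta^2\|\nabla\chi_j\|_2^2$. Moreover,
\[
|H_j|\le\chi_j+M\chi_j\le2\chi_j+|M\chi_j-\chi_j| .
\]
It follows that $\mathcal H\le C\sqrt\pi+\mathcal R$, where $\E\|\mathcal R\|_2^2\lesssim\delta^2$.

Let $\Phi$ be the distribution function of $x\cdot v/|v|$ under $\pi$, and let $\Sigma_v$ be the slab on which $s\le\Phi\le1-s$. The definition of $h(s)$, applied to half-spaces, gives $\Phi'\ge h\min(\Phi,1-\Phi)$ in this range. So the width of the slab is at most $2h^{-1}\log(1/(2s))$, which is less than $t:=L/h$. As $|v|\ge1$, translation by $tv$ moves $\Sigma_v$ into its complement. Hence
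\[
\|\mathcal H\|_2\le2\|\mathcal H\one_{\Sigma_v^c}\|_2+\|\Delta_t\mathcal H\|_2 .
\]
Now $\pi(\Sigma_v^c)=2s$ and $|\Delta_t\mathcal H|^2\le\sum_je^{-j}|\Delta_tH_j|^2$. By \eqref{sums}, $\E\|\mathcal H\|_2^2\lesssim s+\delta^2+LB/h\lesssim s$, as claimed.

\smallskip
\emph{Step 3: a function of position.} Let $W(x)=\E\,g(x+\delta Y,v)$, where the expectation is over all the variables. It is the image under $P_\delta$ of a function with values in $[0,1]$, so it is $\delta^{-1}$-Lipschitz. With $Z'$ an independent copy of $Z$, put
\[
\beta(x)=\sum_{Y'\in\{Y,\,Z',\,Y+Z'\}}\E\min\big(1,|U(x+\delta Y')-U(x)|\big).
\]
We have $\min(1,|U(y)-U(x)|)\sqrt{\pi(x)}\lesssim|\sqrt{\pi(y)}-\sqrt{\pi(x)}|$ and $\|\nabla\sqrt\pi\|_2^2=1/4$. Each $Y'$ has covariance at most $4I_d$, so
\begin{equation}\label{betab}
\int\beta^2d\pi\lesssim\delta^2 .
\end{equation}

Fix $x$ and $j$ with $\chi_j(x)=1$. Then $H_j=g(x,v)-u_0$, where $u_0=\av_\theta MG_j(x,v_\theta)$ is unchanged by rotations of the pair. Two independent $\psi$-distributed velocities can be written as $(v,v_\theta)$, with a random angle $\theta$ independent of $(v,v')$. For $p=1,2$, it follows that
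\[
\big(\E|g(x,v)-\E g(x,v)|^p\big)^{1/p}\le\big(\E|g(x,v)-g(x,v_\theta)|^p\big)^{1/p}\le2\,(\E|H_j|^p)^{1/p}.
\]
Also $|\E g(x,v)-\E u_0|\le\E|H_j|$. By rotation invariance, $\E u_0=\E\,G_j(x+\delta Y,v)$, which is within $\beta(x)$ of $W(x)$. Therefore
\begin{equation}\label{point}
\big(\E|g(x,v)-W(x)|^p\big)^{1/p}\le3\,(\E|H_j|^p)^{1/p}+\beta(x).
\end{equation}
Taking $p=2$ and using \eqref{small} and \eqref{betab} gives $\int(g-W)^2d\mu\lesssim s$. Since $g$ is an indicator, $|g-\one_{\{W>1/2\}}|\le4(g-W)^2$. Thus
\begin{equation}\label{mass}
|\pi(W>1/2)-a|\lesssim s .
\end{equation}

\smallskip
\emph{Step 4: a bottleneck of the target.} Define the exceptional set
\[
\mathcal B=\{\beta>\eta\}\cup\bigcup_j\{x\in O_j:\ |m_j-P_\delta m_j|>\eta\}.
\]
By Plancherel's theorem, $\|m_j-P_\delta m_j\|_2^2\le\delta[m_j]^2$. So \eqref{sums} and \eqref{betab} give
\[
\pi(\mathcal B)\lesssim\delta^2+\delta L^2B\lesssim\delta\,sh .
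\]
Every $x\notin\mathcal B$ has the following three properties.
\begin{enumerate}
\item[(i)] If $x\in O_j$, then $|m_j^\sharp(x)-m_j(x)|\le2\eta$.
\item[(ii)] If $x\notin O_j$, then $m_j^\sharp(x)\le2\eta$. Indeed, $m_j\le\chi_j+\E M\chi_j$ and $\chi_j(x)=0$, so $P_\delta m_j(x)\le\beta(x)\le\eta$.
\item[(iii)] If $W(x)\in[\frac14,\frac34]$ and $\chi_j(x)=1$, then $m_j(x)\ge8\eta$. Indeed, $|g-W|\ge\frac14$ at $x$, and \eqref{point} applies with $p=1$.
\end{enumerate}
With $\Theta(r)=\min(1,\max(0,r))$, define
\[
f=\max\Big\{\Theta\big(2W-\tfrac12\big),\ \sup_j\Theta\big(m_j^\sharp/\eta-3\big)\Big\}.
\]
This function is $C/\delta$-Lipschitz. Let $x\notin\mathcal B$. If $W(x)\in[\frac14,\frac34]$, then $f(x)=1$ by (i) and (iii). In view of (ii), $f(x)$ is therefore always $0$, $1$, or $m_j^\sharp(x)/\eta-3$ for some $j$ with $x\in O_j$. Comparing gradients on the sets where these equalities hold, we obtain
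\begin{equation}\label{grad}
\int|\nabla f|\,d\pi\lesssim\frac{\pi(\mathcal B)}\delta+\sum_je^{-j}\|\nabla m_j^\sharp\|_1\lesssim sh .
\end{equation}

Now let $\mathcal B'=\mathcal B\cup\bigcup_j\{x\in O_j:\ m_j>\eta\}$. By \eqref{small}, $\pi(\mathcal B')\lesssim s$. Outside $\mathcal B'$, properties (i) and (ii) give $m_j^\sharp\le3\eta$ for all $j$, and (iii) gives $W\notin[\frac14,\frac34]$. So $f=\one_{\{W>1/2\}}$ outside $\mathcal B'$. By \eqref{mass},
\[
|\pi(f>r)-a|\le Cs=Cc_0a\qquad\text{for all }0<r<1 .
\]
For small $c_0$, both $\{f>r\}$ and its complement thus have mass at least $a/2\ge s$. The coarea formula and \eqref{grad} give
\[
\frac{ah}2\le\int_0^1\Per(\{f>r\})\,dr=\int|\nabla f|\,d\pi\le Cc_0\,ah .
\]
This is false when $c_0$ is a small enough universal constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sub}]
We have $\sum_i(\lambda_i(x,v)-\lambda_i(x,-v))=v\cdot\nabla U$. So Proposition \ref{prop}, with the first form of $D$, and the proof of Theorem \ref{thm:var} carry over with sums over $i$. Now $\bar\lambda\le\Gamma'$ and $h\le\Gamma\le\Gamma'$. For Theorem \ref{thm:main}, it suffices to find $\varphi:\R^d\to[0,1]$ that satisfies \eqref{iso}.

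Fix $x$, and consider only the indices with $\nabla U_i(x)\ne0$. Let $\nu_i$ be the probability law proportional to $|v\cdot\nabla U_i|\,\psi(dv)$. Put $\varphi_i=\int g\,dQ^i_x$ and $r_i=\int|g-\varphi_i|\,d\nu_i$. The argument for \eqref{iso} gives
\[
\int\sum_i|\nabla U_i|\,r_i\,d\pi\lesssim\F(\A).
\]
By \eqref{sphere}, any two of the laws $\nu_i$ have densities at least $c$ on a common set of $\psi$-mass $1/2$. Hence $|\varphi_i-\varphi_l|\lesssim r_i+r_l$.

Set $\varphi=\varphi_l$, where $l$ is the first index minimizing $r_l$, and $\varphi=0$ if there is no index. Then $\int|g-\varphi|\,d\nu_i\lesssim r_i$ for every $i$. Since $|v\cdot\nabla U|\le\sum_i|v\cdot\nabla U_i|$, inequality \eqref{iso} follows.
\end{proof}

\end{document}
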